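# The saddle escape threshold of a proximal bundle method for constrained nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the proximal bundle method of Lv, Pang and Meng, run with a fixed prox-parameter $\eta$, is attracted to a saddle point at which the constraints are inactive. If the convexification parameter stays equal to $\mu$, the answer changes at the curvature $a^*=\mu^2/(\mu+\eta)$. With an exact oracle, a nondegenerate saddle of a $C^{1,1}$ objective with a principal direction of curvature $-a<-a^*$ attracts a set of starting points that has density zero at the saddle. For every $a\in(0,a^*)$ and every descent parameter, we construct such a saddle that attracts an open set of positive lower density, under every admissible bundle management. For $\mu\ge34\eta$ there are also attracting quadratic saddles, with $a>\mu-12\eta$, and they persist under $C^2$ perturbations and small relative oracle errors. An inactive constraint can produce these values of $\mu$. Consequently, for any fixed parameters there is an open set of problems, including polynomial ones, on which the method converges to a strict saddle from every starting point outside a prescribed small ball.

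**Keywords** Nonconvex optimization · Proximal bundle method · Convexification parameter · Saddle point · Inexact oracle

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le0,\ \ x\in\mathcal X, \tag{1.1}$$

with $f,c:\mathbf R^n\to\mathbf R$ locally Lipschitz and $\mathcal X$ convex and compact.

Redistributed bundle methods build cutting planes for $f+\frac{\mu_k}2\|\cdot-x^k\|^2$, where $x^k$ is the stability center and $\mu_k$ is computed from the bundle. They were introduced by Hare and Sagastizábal [4] and extended to inexact oracles in [5]. Lv, Pang and Meng [9] treat (1.1) through an improvement function, with one parameter $\mu_k$ for both $f$ and $c$. They describe the limits of their method as approximate local solutions. For an exact oracle, the estimate behind this description [9, Theorem 5.1] allows $f$ to drop by $o(r)$ within distance $r$ of the limit, so it is a first-order statement. We ask how far it can be improved toward second-order optimality, at least for most starting points.

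Such improvements are known for simpler methods. Gradient descent on a $C^2$ function avoids strict saddles from almost every starting point, for small step sizes when the gradient is Lipschitz [7] and for almost every step size in general [11]. Suitably damped proximal point and proximal gradient methods avoid active strict saddles of weakly convex functions [3]. Inexact proximal steps are covered in [2], when they are very accurate and randomly perturbed. On the negative side, there is a weakly convex saddle that attracts both the subgradient flow and the proximal point method [3], and there are nonsmooth nonminimizing points that attract stochastic subgradient methods [8]. None of these results applies to the methods of [4,5,9], whose steps depend on old cuts.

We take the prox-metric of [9] to be $\eta I$ and show that the decisive quantity is

$$a^*(\mu):=\frac{\mu^2}{\mu+\eta}. \tag{1.2}$$

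Consider a nondegenerate saddle with curvature $-a$ and inactive constraints, in the sense of Definition 2.1, and runs with an exact oracle and $\mu_k=\mu$.

- If $a>a^*(\mu)$, the basin of the saddle has density zero there (Theorem 4.2). For a separable objective on a box, the distance to the stable hyperplane never decreases, even if $a=a^*(\mu)$ and the function values are inexact (Theorem 4.1).
- For each $a<a^*(\mu)$, some separable $C^{1,1}$ saddle attracts an open set of positive lower density (Theorem 5.1). So the threshold is exact.
- For $\mu\ge34\eta$, attraction occurs for all $C^2$ data whose Hessians lie in a certain open set (Theorem 5.2). The basin can contain all of $\mathcal X$ except a small ball (Theorem 5.3).

The objectives behind these examples have the form $\varphi(w)-\frac a2\|z\|^2$. The gradient flow, gradient descent with arbitrary positive step sizes, and the proximal point method all increase $\|z\|$ on them. The attraction is created by the convexification, which acts on $z$ as a delayed feedback, in loose analogy with [12]. Since $\mu_k$ is shared by $f$ and $c$, a constraint that holds everywhere can set the strength of this feedback. The device of prescribing self-similar iterates and then interpolating a function is borrowed from the quasi-Newton counterexamples [1,10].

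Section 2 fixes the terminology, and Sect. 3 recalls the algorithm. Section 4 proves the escape results and a criterion for attraction. The examples are built in Sect. 5, and Sect. 6 lists what remains open.

## 2 Background, assumptions and notation

### 2.1 Saddle points

We write $B_r(x)$ for the closed Euclidean ball.

**Definition 2.1** Let $a>0$. A point $\bar x\in\operatorname{int}\mathcal X$ with $c(\bar x)<0$ is an *$a$-saddle* if $f$ has a Lipschitz gradient near $\bar x$, $\nabla f(\bar x)=0$, and there are $\gamma>0$ and a unit vector $v$ such that, near $\bar x$,

$$\|\nabla f(x)\|\ge\gamma\|x-\bar x\|,\qquad \langle\nabla f(x),v\rangle=-a\langle x-\bar x,v\rangle+o(\|x-\bar x\|). \tag{2.1}$$

For $f\in C^2$, condition (2.1) says that $\nabla^2f(\bar x)$ is nonsingular and has the eigenvalue $-a$.

A set $S$ has *density zero* at $\bar x$ if the proportion of $B_r(\bar x)$ that it occupies, in outer measure, tends to zero with $r$. It has *positive lower density* if this proportion stays bounded away from zero.

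### 2.2 Available information

At a point $y^j$ the oracle returns values $f^j,c^j$ and vectors $g_f^j,g_c^j$. It is *exact* if these are the true values and true subgradients. We call the objective data *$\varepsilon$-close* to a differentiable function $F$ if, for all points queried in some neighborhood of the origin,

$$|f^j-F(y^j)|\le\varepsilon\|y^j\|^2,\qquad \|g_f^j-\nabla F(y^j)\|\le\varepsilon\|y^j\|. \tag{2.2}$$

The same term is used for the constraint data.

## 3 Defining the algorithm

We recall Algorithm 3.1 of [9], with metric $\eta I$ and stopping tolerance zero. All our runs start with $c^0\le0$. The descent test preserves this inequality at the centers, so the penalty parameters of [9] have no effect.

### 3.1 The model

Let $\hat f^k,\hat c^k$ be the oracle values at the center $x^k$, and let $L_k^f,L_k^c$ be the bundle index sets. The linearization errors of $f$ are $e_{f,j}^k=\hat f^k-f^j-\langle g_f^j,x^k-y^j\rangle$, and those of $c$ are defined likewise. For a fixed $\iota>0$,

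$$\mu_k=\iota+\max\Big\{0,\ \max_{j\in L_k^f}\frac{-2e_{f,j}^k}{\|y^j-x^k\|^2},\ \max_{j\in L_k^c}\frac{-2e_{c,j}^k}{\|y^j-x^k\|^2}\Big\}, \tag{3.1}$$

where indices with $y^j=x^k$ are omitted. Put

$$q_j(y)=f^j+\langle g_f^j,y-y^j\rangle-\tfrac{\mu_k}2\|y-y^j\|^2, \tag{3.2}$$

and define $q_j^c$ in the same way from the constraint data. Expanding the squares shows that the model [9, (3.11)] is

$$\Psi_k(y)=\tfrac{\mu_k}2\|y-x^k\|^2+\max\Big\{\max_{j\in L_k^f}q_j(y)-\hat f^k,\ \max_{j\in L_k^c}q_j^c(y)\Big\}. \tag{3.3}$$

It is a maximum of affine functions, called *cuts*, and $\Psi_k(x^k)=0$. "Cut $j$" means the objective cut from $y^j$. A cut is *active* at iteration $k$ if it attains the maximum at the next trial point. The cuts from the center do not depend on $\mu_k$, so conditions on $\mu_k$ will refer to $k\ge1$.

### 3.2 The proximal bundle method

**Algorithm 3.1**

*Step 0.* Choose $m\in(0,1)$, $\eta>0$, $\iota>0$ and $x^0=y^0\in\mathcal X$. Set $L_0^f=L_0^c=\{0\}$.

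*Step 1.* Let $y^{k+1}$ minimize $\Psi_k+\frac\eta2\|\cdot-x^k\|^2$ over $\mathcal X$. Put $\delta_k=-\Psi_k(y^{k+1})+\langle\alpha^k,x^k-y^{k+1}\rangle$, where $\alpha^k$ is the normal vector in the optimality condition. Stop if $\delta_k=0$.

*Step 2.* If $f^{k+1}\le\hat f^k-m\delta_k$ and $c^{k+1}\le0$, set $x^{k+1}=y^{k+1}$ (serious step). Otherwise set $x^{k+1}=x^k$ (null step).

*Step 3.* Choose new index sets, each containing $k+1$, the index of $x^k$, and its own indices with positive multipliers. Increase $k$ and return to Step 1.

The words "every run" cover all choices in Step 3. Dividing $f,c,\iota,\eta$ by a common positive constant leaves the iterates unchanged.

Suppose that the constraint cuts have zero multipliers. Then the optimality condition reads

$$y^{k+1}=\Pi_{\mathcal X}\Big(x^k-\frac1\eta\sum_j\lambda_j^k\big(g_f^j+\mu_k(y^j-x^k)\big)\Big), \tag{3.4}$$

where $\Pi_{\mathcal X}$ is the projection and the $\lambda_j^k$ are convex weights on the active cuts. For a unit vector $v$, write $z_j=\langle y^j,v\rangle$, $\zeta_k=\langle x^k,v\rangle$ and $\langle g_f^j,v\rangle=-az_j-\beta_j$. If $y^{k+1}\in\operatorname{int}\mathcal X$, then

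$$z_{k+1}=\zeta_k+\frac{\mu_k\zeta_k-(\mu_k-a)\bar z_k+\bar\beta_k}{\eta},\qquad \bar z_k=\sum_j\lambda_j^kz_j,\quad\bar\beta_k=\sum_j\lambda_j^k\beta_j. \tag{3.5}$$

## 4 Asymptotic analysis

### 4.1 Curvature above the threshold

**Lemma 4.1** *Let $\zeta_0=z_0>0$ and $\zeta_{k+1}\in\{\zeta_k,z_{k+1}\}$. Let (3.5) hold with arbitrary convex weights on $z_0,\dots,z_k$, and with $0<\mu'\le\mu_k\le\mu$.*

(i) *If $a\ge a^*(\mu)$, $\mu-\mu'\le\eta$ and $\bar\beta_k=0$, then $z_{k+1}\ge\zeta_k$ for all $k$. This remains true if each $z_{k+1}$ is truncated at a level $Z\ge z_0$.*

(ii) *If $a>a^*(\mu)$ and $\mu-\mu'<\eta$, there is $\vartheta=\vartheta(a,\mu,\mu',\eta)>0$ such that $z_{k+1}\ge\zeta_k$ for all $k$ whenever $\sup_k|\bar\beta_k|\le\vartheta z_0$.*

*Proof* If $a\ge\mu$, then $\eta(z_{k+1}-\zeta_k)\ge\mu'\zeta_k-|\bar\beta_k|$ as long as all $z_j$ are positive. Both claims follow by induction.

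Let $a<\mu$. For a suitable $R>1$ we maintain the inequalities $0<z_j\le R\zeta_k$ for $j\le k$. It suffices to deduce from them that $\zeta_k\le z_{k+1}\le R\zeta_k$, a conclusion that truncation preserves. They imply that $\mu_k-(\mu_k-a)\bar z_k/\zeta_k$ lies between the two numbers

$$\mu_k\qquad\text{and}\qquad aR-\mu_k(R-1).$$

Take $R=\mu/(\mu-a)$. The second number is then $(\mu-\mu_k)(R-1)$, and $a\ge a^*(\mu)$ is equivalent to $\mu\le\eta(R-1)$. Thus both numbers lie in $[0,\eta(R-1)]$, which gives (i).

In case (ii) the upper bounds are strict, uniformly in $\mu_k$. A slight decrease of $R$ keeps them strict and makes $aR-\mu(R-1)$ positive. Both numbers then lie in $[\vartheta,\eta(R-1)-\vartheta]$ for some $\vartheta>0$. Since $|\bar\beta_k|\le\vartheta z_0\le\vartheta\zeta_k$, the induction closes. □

**Theorem 4.1** *Let $f(w,z)=\varphi(w)-\frac a2z^2$ with $z\in\mathbf R$, and let $\mathcal X=W\times[-Z,Z]$. Suppose that the oracle returns $\partial f/\partial z$ exactly; its other errors are arbitrary. Consider a run in which the constraint cuts have zero multipliers and $\mu-\eta\le\mu_k\le\mu$. If $a\ge a^*(\mu)$, the distance from $x^k$ to the hyperplane $z=0$ is nondecreasing.*

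*Proof* There is nothing to prove if $z_0=0$, since all $z_k$ then vanish. By symmetry assume $z_0>0$. The projection in (3.4) acts separately on $z$, so Lemma 4.1(i) applies. □

For example, let $\varphi$ be convex, the oracle exact, and $c=-C-\frac K2\|x\|^2$ with $K\ge0$ and $C$ large. The constraint cuts are then inactive, and (3.1) gives $K+\iota\le\mu_k\le\max\{K,a\}+\iota$. If $K\ge a$, then $\mu_k$ is constant. If $K=0$ and $\iota<\eta$, the theorem applies with $\mu=\iota+a$ whenever

$$\iota^2/(\eta-\iota)\le a\le\eta. \tag{4.1}$$

We next remove the separability.

**Theorem 4.2** *Let $\bar x$ be an $a$-saddle, let the oracle be exact, and let $a>a^*(\mu)$ and $\max\{0,\mu-\eta\}<\mu'\le\mu$. Let $S$ be the set of starting points from which some run has $\mu'\le\mu_k\le\mu$ and $x^k\to\bar x$. Then*

$$\langle x-\bar x,v\rangle=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x,\ x\in S.$$

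*In particular, $S$ has density zero at $\bar x$.*

*Proof* Assume $\bar x=0$ and $f(0)=0$. Choose a small ball $V\subset\operatorname{int}\mathcal X$ about $0$ on which $\nabla f$ is $L$-Lipschitz. Since $c(0)<0$ and $\mu_k\le\mu$, we may also require that, while all bundle points lie in $V$, the constraint cuts lie strictly below the objective cut of the center throughout $V$.

Write $g=\nabla f(x^k)$. From $\Psi_k(x^k+d)\ge\langle g,d\rangle$ and $\Psi_k(x^k)=0$ we get $\|y^{k+1}-x^k\|\le2\|g\|/\eta$. So for $x^k\in V$,

$$\|y^{k+1}\|\le C_1\|x^k\|,\qquad C_1=1+2L/\eta. \tag{4.2}$$

Suppose that $V$ contains the bundle and the ball about $0$ of radius $C_1\|x^k\|$. By (3.1), cut $j$ has value at most $-\frac\iota2\|y^j-x^k\|^2$ at $x^k$. Its slope differs from $g$ by at most $(L+\mu)\|y^j-x^k\|$. Maximizing over $\|y^j-x^k\|$ yields

$$\Psi_k(x^k+d)\le\langle g,d\rangle+\tfrac{L'}2\|d\|^2\quad(x^k+d\in V),\qquad L'=(L+\mu)^2/\iota.$$

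Testing the subproblem with $d=-g/(\eta+L')$ gives

$$\delta_k\ge\frac{\|g\|^2}{2(\eta+L')}\ge\frac{\gamma^2\|x^k\|^2}{2(\eta+L')}. \tag{4.3}$$

Now let $x^0\in S$ be close to $0$. The values $f(x^k)$ decrease to $0$, so no serious step gains more than $f(x^0)\le\frac L2\|x^0\|^2$. Every center other than $0$ is eventually left by a serious step. If (4.3) applies at that step, then $\|x^k\|\le C_0\|x^0\|$ for a constant $C_0\ge1$.

This bound holds for all centers, by induction. Indeed, if it holds for the earlier ones, then (4.2) places the next center within $C_1C_0\|x^0\|$ of the origin and its trial points within $C_1^2C_0\|x^0\|$. Hence (4.3) applies to that center when $x^0$ is small.

All trial points are therefore $O(\|x^0\|)$, and (2.1) gives $\sup_k|\bar\beta_k|=o(\|x^0\|)$. Since $\zeta_k\to0$, Lemma 4.1(ii), applied to $v$ or $-v$, forces $|z_0|\le\vartheta^{-1}\sup_k|\bar\beta_k|$. □

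### 4.2 Self-similar cycles

In this subsection $\eta=1$, $\mu\ge\iota$, and $x=(w,z)\in\mathbf R\times\mathbf R^{n-1}$. Let $\varphi\in C^1(\mathbf R)$ be $C^2$ away from $0$, with $\varphi''$ between two positive constants. Assume that $\varphi(\rho w)=\rho^2\varphi(w)$ for some $\rho\in(0,1)$. Put

$$F(w,z)=\varphi(w)-\tfrac a2\|z\|^2,\qquad b=\mu-a.$$

Run the method on $\varphi$ alone, without constraints, with $\mu_k=\mu$ and with all cuts kept. Up to a common constant, the cuts are tangents to one strongly convex function. This gives the following *neighbor rule*: among the points lying on one side of $w$, the nearest has strictly the highest cut at $w$.

**Definition 4.1** The points $w_0,\dots,w_N$ of this run form a *regular cycle* if the following conditions hold.

- (C1) The last step is serious, $w_N=\rho w_0$, and the numbers $\rho^iw_j$ ($i\in\mathbf Z$, $0\le j<N$) are nonzero and distinct.
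- (C2) At iteration $k$, the active cuts are cut $k$ and at most one other, which was active at iteration $k-1$. Their multipliers are positive.
- (C3) Cuts at the points $\rho^{-i}w_j$ ($i\ge1$, $0\le j<N$), if added, would be inactive at every iteration.
- (C4) No descent test holds with equality.

The *gain* of the cycle is $z_N/z_0$, where

$$z_{k+1}=(1+\mu)\zeta_k-b\sum_j\lambda_j^kz_j \tag{4.4}$$

uses the multipliers and the serious steps of the cycle.

**Proposition 4.1** *Let $0\in\operatorname{int}\mathcal X$, and let a regular cycle have gain zero. Assume one of the following.*

(a) *$\varphi''=1$ near $w_0$, the first step is serious, and cut $0$ is inactive afterwards. Put $G=\{\rho^i:i\in\mathbf Z\}$.*

(b) *$\varphi$ is quadratic. Put $G=(0,\infty)$.*

*Then there are $\tau,\varepsilon_0>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$. Let the objective data be $\varepsilon$-close to $F$, and the constraint data $\varepsilon$-close to $\ell-\frac{\mu-\iota}2\|\cdot\|^2$, where $\ell$ is affine and $\ell(0)<0$. Put $x^\circ=(w_0,0)$. For all small $r\in G$, every run of Algorithm 3.1 started in $rB_\tau(x^\circ)$ converges to $0$, has no active constraint cut, and satisfies $\mu_k=\mu+O(\varepsilon)$.*

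*Proof* The constants in $O(\cdot)$ below do not depend on $\tau$, $\varepsilon$ or $r$.

First consider the iteration that imitates the cycle. It uses only the cuts named in (C2), computes the point where they agree and (3.4) holds without projection, and copies the serious or null decision. Two such cuts have different slopes. Hence, near the cycle, the new point and the multipliers are smooth functions of the earlier points, their oracle data and $\mu_k$.

Let $H(x)=(H_w(x),H_z(x))$ be the $N$th point obtained from $x$ with exact data and $\mu_k=\mu$. The map $H$ is $C^1$ near $x^\circ$ and commutes with $z\mapsto-z$, so $DH(x^\circ)$ is block diagonal. By (4.4), its $z$-block is the gain times the identity, and so vanishes. In case (a), $w-\varphi'(w)$ is constant near $w_0$, so $H$ does not depend on $w$; put $\sigma(x)=\rho$. In case (b), put $\sigma(x)=H_w(x)/w_0$. In both cases

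$$\sigma(x)\in G,\qquad\sigma(x)=\rho+O(\|x-x^\circ\|),\qquad H(x)/\sigma(x)=x^\circ+o(\|x-x^\circ\|).$$

For small $\tau$, the map $H/\sigma$ therefore sends $B_\tau(x^\circ)$ into $B_{\tau/2}(x^\circ)$. If $\varepsilon$ is small compared with $\tau$ and $\mu_k=\mu+O(\varepsilon)$, the $N$th point computed from inexact data lies in $\sigma(x)B_\tau(x^\circ)$.

The imitation and the bounds (2.2) are invariant under scaling by $G$, so the imitation can be repeated forever. Its $i$th round starts in $r_iB_\tau(x^\circ)$, where $r_0=r$, $r_i\in G$ and $r_{i+1}/r_i=\rho+O(\tau)$. The $j$th point of that round lies within $O(\tau)r_i$ of the *nominal point* $r_i(w_j,0)$, for $0\le j<N$. In particular, the points tend to $0$.

It remains to show, by induction on the iteration, that Algorithm 3.1 agrees with the imitation. By (C1), for small $\tau$ any two nominal points satisfy $\|p-p'\|\ge\gamma'\max\{\|p\|,\|p'\|\}$, with a fixed $\gamma'>0$. Also, $\nabla F$ is Lipschitz and vanishes at $0$. Replacing nominal points and exact data by the actual ones thus changes a linearization error, or a value $q_j(y)$, by $O(\tau)$ times the squared norm of the larger point.

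*The parameter.* The nominal linearization errors of $F$ are at least a fixed positive multiple of $\|p-p'\|^2$, so the actual ones are positive. Every constraint quotient in (3.1) equals $\mu-\iota+O(\varepsilon)$, and Step 3 provides at least one such quotient. Hence $\mu_k=\mu+O(\varepsilon)$.

*The constraints.* For small $r$, all points are interior to $\mathcal X$ and have negative constraint values. The constraint cuts are close to $\ell(0)$, while the model is close to $0$, so they are inactive.

*The other cuts.* Let $y$ be a trial point of round $i$. The scheduled cuts have $q_j(y)=O(r_i^2)$. The exact cut at a nominal point $p$ has $q(0)\le-\frac\mu2\|p\|^2$, by convexity of $\varphi$. Hence the corresponding actual cut has $q(y)\le-\frac\mu4\|p\|^2$ when $\|p\|\ge Mr_i$, for a large constant $M$ and small $\tau$, and it is inactive. The remaining cuts come from a bounded number of rounds. The unscheduled ones are inactive by (C2), (C3) and continuity.

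Finally, Step 3 retains the scheduled cuts by (C2), and the descent tests have the scheduled outcomes by (C4). So the scheduled point solves the subproblem, and the induction is complete. □

## 5 Convergence to saddle points

Throughout this section $n\ge2$, and the parameters $m\in(0,1)$, $\eta>0$ and $\iota>0$ are arbitrary. In the proofs we normalize $\eta=1$.

### 5.1 Curvature below the threshold

**Theorem 5.1** *Let $0\in\operatorname{int}\mathcal X$, $\mu\ge\iota$ and $0<a<a^*(\mu)$. There is a strongly convex $\varphi:\mathbf R\to\mathbf R$, with Lipschitz derivative and $C^\infty$ away from $0$, such that the origin is an $a$-saddle for*

$$f(w,z)=\varphi(w)-\tfrac a2\|z\|^2,\qquad c(x)=-1-\tfrac{\mu-\iota}2\|x\|^2,$$

*and the following holds. For an open set of starting points with positive lower density at $0$, every run with an exact oracle has $\mu_k=\mu$, has no active constraint cut, and converges to $0$.*

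The construction realizes the worst case of Lemma 4.1. An old cut carries almost all the weight until each step multiplies $z$ by nearly $1+\mu/\eta$. One such step is then rejected, and its cut drives $z$ back to zero.

*Proof* We construct a regular cycle of type (a) with gain zero. The hypothesis $a<a^*(\mu)$ is equivalent to

$$b(1+\mu)>\mu. \tag{5.1}$$

*Part 1: the multipliers.* We shall choose integers $p\ge5$ and $N\ge p+2$. The steps producing the points $2$, $3$ and $p$ will be null, and all others serious. Iterations $0$ and $1$ use only their newest cut. For $2\le k<N$, iteration $k$ gives weight $\lambda_k$ to cut $k$ and weight $1-\lambda_k$ to cut $o(k)$, where $o(k)=1$ for $k\le p$ and $o(k)=p$ for $k>p$. Set

$$\lambda_k=(k-3)\nu\ \ (4\le k<p),\qquad\lambda_p=\kappa,\qquad\lambda_k=1-\kappa+(k-p)\nu\ \ (p<k<N).$$

Normalize $z_1=(1+a)z_0=1$. Then $z_N$ in (4.4) is a polynomial in $\kappa,\nu,\lambda_2,\lambda_3$.

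First take $\nu=\lambda_2=\lambda_3=0$. Then

$$z_k=\frac b\mu+\frac a\mu(1+\mu)^{k-3}\qquad(4\le k\le p).$$

As $z_p/z_{p-1}\to1+\mu$, condition (5.1) lets us fix $p$ with $bz_p>\mu z_{p-1}$. For $\kappa=1$,

$$z_N=\frac{bz_p}\mu-\Big(\frac{bz_p}\mu-z_{p-1}\Big)(1+\mu)^{N-p},$$

and we fix $N$ so that this is negative. For $\kappa=0$ we have $z_N=(1+a)^{N-p-1}z_p>0$. So $z_N$ changes sign at some $\kappa\in(0,1)$.

For small $\nu>0$, still with $\lambda_2=\lambda_3=0$, it changes sign at a nearby value $\kappa^*$. With $\kappa=\kappa^*$, define the slopes

$$s_1=-1,\qquad s_k=-s_{o(k)}\frac{1-\lambda_k}{\lambda_k}\ \ (4\le k<N),\qquad s_N=0.$$

Fix $\nu$ so small that $\lambda_4,\dots,\lambda_{N-1}\in(0,1)$ and $s_p<ms_{p-1}$. Then

$$s_1<s_{p+1}<\dots<s_N=0<s_p<s_{p-1}<\dots<s_4. \tag{5.2}$$

*Part 2: a run of Kelley's cutting-plane method* [6]. Call two triples (point, value, slope) *compatible* if each value lies strictly above the tangent line of the other triple. We construct triples $(u_k,\psi_k,s_k)$, starting from the compatible pair

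$$(u_1,\psi_1,s_1)=(0,0,-1),\qquad(u_4,\psi_4,s_4)=\big(1,-\tfrac{1+m}2,s_4\big).$$

Suppose that $4\le k<N$, that adjacent triples are compatible, and that $k$ and $o(k)$ are adjacent. Their tangent lines meet at a point $u_{k+1}$ strictly between them, at some height $h_k$. The two slopes have opposite signs, so $h_k$ is less than the value $\hat\psi$ at the current center.

If $k+1\ne p$, choose $\psi_{k+1}$ slightly above $h_k$. By (5.2), $s_{k+1}$ lies strictly between $s_k$ and $s_{o(k)}$, so the new triple is compatible with both neighbors. Moreover, $\hat\psi-\psi_{k+1}>m(\hat\psi-h_k)$.

If $k+1=p$, choose $s\in(s_p,ms_k)$ and put $\psi_p=\psi_k-s(u_k-u_p)$. Here $\hat\psi=\psi_k$ and $\psi_k-h_k=s_k(u_k-u_p)$. Hence $\psi_p>h_k$ and $\hat\psi-\psi_p<m(\hat\psi-h_k)$. The new tangent passes below $\psi_k$ because $s_p<s$. It passes below $\psi_1=0$ because $s_p>0$ and $\psi_p<0$. So compatibility holds here too.

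*Part 3: a run of the bundle method.* For small $t>0$ we prescribe triples $(w_k,\varphi_k,g_k)$. The first four are as follows.

| $k$ | $w_k$ | $\varphi_k$ | $g_k$ |
|---|---|---|---|
| $0$ | $-2$ | $2+2m$ | $-2$ |
| $1$ | $0$ | $0$ | $-1$ |
| $2$ | $1$ | $t^{-2}(1-2t)+\mu/2-2(1+\mu)t$ | $t^{-2}$ |
| $3$ | $2t$ | $\mu$ | $1+\mu/t$ |

For $k\ge4$ put $w_k=tu_k$. Let $\xi_k$ be the scheduled center at iteration $k$, and define $q_k$ from the $k$th triple by (3.2). The first two steps are gradient steps, since $w_1=w_0-g_0$ and $w_2=w_1-g_1$. For $k\ge2$, writing $o=o(k)$, the optimality conditions are

$$\begin{gathered}\lambda_k\big(g_k+\mu(w_k-\xi_k)\big)+(1-\lambda_k)\big(g_o+\mu(w_o-\xi_k)\big)=\xi_k-w_{k+1},\\ q_k(w_{k+1})=q_o(w_{k+1}).\end{gathered} \tag{5.3}$$

For $k=2,3$, substitution shows that they hold with

$$\lambda_2=\frac{1-2t}{g_2+\mu+1},\qquad\lambda_3=\frac{1-t}{g_3+2\mu t+1}.$$

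These weights are positive and tend to $0$ with $t$. Because of the sign change in Part 1, there is $\kappa(t)\to\kappa^*$ for which $z_N=0$ exactly.

Use this value of $\kappa$. For $k=4,\dots,N-1$ in turn, define $g_k$ by the first equation in (5.3) and $\varphi_k$ by the second. Put $\varphi_N=t\psi_N$ and, provisionally, $g_N=0$. The quadratic terms in $q_k$ and $q_o$ are $O(t^2)$, so induction gives

$$g_k\to s_k,\qquad\varphi_k/t\to\psi_k\qquad(t\to0,\ k\ge4).$$

The points are ordered as

$$w_0<w_1<w_{p+1}<\dots<w_N<w_p<\dots<w_4<w_3<w_2.$$

For small $t$, adjacent triples are compatible. Part 2 covers all pairs except three, and the pair $(0,1)$ is immediate. For $(4,3)$, tangent $3$ has value $-t<\varphi_4$ at $w_4$, and tangent $4$ is $O(t)$ at $w_3$. For $(3,2)$, tangent $2$ is below $\mu/2$ at $w_3$, and tangent $3$ is $O(1/t)$ at $w_2$, whereas $\varphi_2\sim t^{-2}$.

The descent tests also come out strictly as scheduled. The first step gains $2+2m$, and $\delta_0=4$. The points $2$ and $3$ have values above $\varphi_1$. At the point $4$ we have $\delta_3=t$ and $\varphi_4/t\to\psi_4<-m$. For $k\ge4$ we have $\delta_k/t\to\hat\psi-h_k$, and Part 2 applies. Fix such a $t$.

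*Part 4: closing the cycle.* Let $Tw=w_N+\rho(w-w_0)$. Replace triple $N$ by the scaled copy

$$\big(Tw_j,\ \varphi_N+\rho^2(\varphi_j-\varphi_0),\ \rho g_j\big),\qquad0\le j<N.$$

As $\rho\to0$, all these triples tend to $(w_N,\varphi_N,0)$. For small $\rho$ they are therefore compatible with the triples $N-1$ and $p$. Since $q_p(w_N)<\varphi_N$, cut $p$ is also inactive in the two gradient steps of the copy. Fix such a $\rho$.

Two adjacent compatible triples can be joined by a $C^\infty$ function whose second derivative is positive and equals $1$ near both ends. Indeed, the data prescribe the mass and the barycenter of the second derivative. Compatibility says that the mass is positive and the barycenter is interior, so a background of small mass plus a suitable bump will do.

Interpolate in this way on $[w_0,Tw_0]$ and $[Tw_2,w_2]$. Extend inward and outward by the rule $\varphi(Tw)=\varphi_N+\rho^2(\varphi(w)-\varphi_0)$. Then $\varphi''\circ T=\varphi''$, so $\varphi''$ lies between two positive constants. The function extends to the fixed point of $T$ as a $C^1$ function, with derivative zero there. Translate this point and its value to $0$. Then $\varphi(\rho w)=\rho^2\varphi(w)$.

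Conditions (C1) and (C4) hold by construction. In each step with two cuts, these come from the two neighbors of the trial point, so the neighbor rule excludes all other cuts. In the two gradient steps, the center is the left neighbor, and the right neighbor is excluded by the choice of $\rho$. Together with (5.3), this gives (C2) and (C3).

Proposition 4.1(a) now applies with $\varepsilon=0$. The union of the interiors of the balls $\rho^iB_\tau(x^\circ)$, over all large $i$, is the required set. □

In particular, take $\mu=\iota$, so that $c$ is constant. Then attracting saddles exist for every $a<\iota^2/(\eta+\iota)$. For small $\iota/\eta$ this nearly meets (4.1), which needs no hypothesis on $\mu_k$.

### 5.2 Smooth problems

**Theorem 5.2** *Let $\mu\ge\max\{\iota,34\eta\}$. There are $A>0$, $a\in(\mu-12\eta,\mu)$ and $\tau,\varepsilon>0$ with the following property. Let $f,c$ be $C^2$ near $\bar x\in\operatorname{int}\mathcal X$, with $c(\bar x)<0$, $\nabla f(\bar x)=0$ and*

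$$\|\nabla^2f(\bar x)-\operatorname{diag}(A,-a,\dots,-a)\|\le\varepsilon,\qquad\|\nabla^2c(\bar x)+(\mu-\iota)I\|\le\varepsilon.$$

*Let the oracle errors at $y$ be at most $\varepsilon\|y-\bar x\|^2$ in the values and $\varepsilon\|y-\bar x\|$ in the gradients. Then every run started at $\bar x+(w,z)$, with $w>0$ small and $\|z\|\le\tau w$, converges to $\bar x$.*

*Proof* By Taylor's theorem and Proposition 4.1(b), it suffices to find a regular cycle with gain zero for $\varphi(w)=\frac A2w^2$, starting at $w_0=1$. Put $B=A+\mu$. The cuts are tangents to a parabola, so the highest cut at any point comes from the nearest bundle point.

While the center stays at $1$, the method produces

$$w_j=1-d_j,\qquad d_j=2^{1-j}A\qquad(j\ge1),$$

provided that the preceding $d_j$ exceed $1$. Indeed, cuts $0$ and $j$ meet at $w_{j+1}$, and (3.4) gives cut $j$ the weight

$$\lambda_j=\frac{A-d_j/2}{Bd_j}\in(0,1/d_j).$$

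The predicted decrease at $w_j$ is $Ad_j$. So this point is accepted exactly when $d_j\le2(1-m)$.

Let $J$ be large and $\rho=8^{-J}$. We distinguish two cases.

If $m\le\frac12$, take $A=2^{J-1}(1-\rho)$ and $N=J$. Then $d_{J-1}>2(1-m)>d_J$. So the first serious step ends at $w_N=\rho$.

If $m>\frac12$, take $N=J+1$ and $A=2^{J-1}d$, where $d\in(\frac12,1)$ solves $Bd=A-1+\rho$. For large $J$ such a root exists, because $Bd-A+1-\rho$ is negative at $d=\frac12$ and positive at $d=1$. Then $w_J=(\mu+1-\rho)/B\to0$, so the first $J$ steps are null. Cut $J$ alone gives the next point $1-A+Bd=\rho$, whose nearest bundle point is indeed $w_J$. This step is serious, since for large $J$

$$\delta_J=\varphi(1)-\varphi(\rho)-\tfrac\mu2(1-\rho)^2+\tfrac B2(w_J-\rho)^2<\varphi(1)-\varphi(\rho).$$

In both cases (C2) and (C4) hold. Also $2^{-J}\le|w_j|\le2^J$ for $j<N$, and each trial point is within $2^J$ of the points whose cuts are active. The points in (C3) have modulus at least $4^J$. This gives (C1) and (C3).

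The cycle does not depend on $a$. Writing $z_j=(1+aQ_j)z_0$ in (4.4), we find

$$Q_1=1,\qquad Q_{j+1}=1-b\lambda_jQ_j,$$

with $\lambda_J=1$ in the second case. The gain is the polynomial $P(b)=1+(\mu-b)Q_N(b)$, and $P(0)>0$. For fixed $i\ge1$ we have $\lambda_{J-i}\to2^{-i}$, and always $\lambda_{J-i}\le2^{1-i}$. Dominated convergence gives

$$Q_J(b)=\sum_{i=0}^{J-1}(-b)^i\lambda_{J-1}\cdots\lambda_{J-i}\ \longrightarrow\ \Theta(b):=\sum_{i\ge0}(-b)^i2^{-i(i+1)/2},$$

a partial theta function. In the second case, $Q_{J+1}(b)\to1-b\Theta(b)=\Theta(2b)$. The series for $\Theta(12)$ alternates, with decreasing moduli from $i=3$ on, so

$$\Theta(12)<1-6+18-27+\tfrac{81}4-\tfrac{243}{32}+\tfrac{729}{512}-\tfrac{2187}{16384}+\tfrac{6561}{1048576}<-0.047.$$

Since $\mu-12\ge22$ and $22\cdot0.047>1$, for large $J$ we get $P(12)<0$ in the first case and $P(6)<0$ in the second. Thus $P$ has a root $b\in(0,12)$, and we take $a=\mu-b$. □

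Finally, we enlarge the basin. We surround the saddle by a quadratic bowl that one gradient step collapses, as in [11, Remark 6]. There the effect disappears for almost every other step size. Here the step lands in an open basin, so the effect is stable.

**Theorem 5.3** *Let $B_R(0)\subset\operatorname{int}\mathcal X$ with $R>0$. There is a nonempty set of pairs of $C^2$ functions $(f,c)$, open in the $C^2$ norm on $\mathcal X$, with the following properties. The constraint is negative on $\mathcal X$. The objective has a nondegenerate saddle $\bar x\in B_R(0)$ with $n-1$ negative eigenvalues. Every run with an exact oracle started in $\mathcal X\setminus B_R(0)$ converges to $\bar x$. The set contains pairs of polynomials.*

*Proof* Put $D=\operatorname{diam}\mathcal X$, $\Gamma=D^2+1$, $K=\max\{34,4\Gamma/R^2\}$ and $\mu=K+\iota$. Let $F=\frac A2w^2-\frac a2\|z\|^2$ be given by Theorem 5.2, and let $p=(r,0)$ with $r>0$ small. Choose a smooth $f$ that equals $F$ on $B_{R/2}(0)$ and equals $\Gamma+\frac12\|x-p\|^2$ for $\|x\|\ge R$. Let

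$$c(x)=-(K+1)D^2-1-\tfrac K2\|x\|^2.$$

From any $x^0\in\mathcal X\setminus B_R(0)$, the first trial point is $p$, and the constraint cut is inactive there. The step is serious, because $\delta_0\le D^2<f(x^0)-f(p)$.

At points $y=O(r)$, the linearization of $f$ at $x^0$ equals $\Gamma-\frac12\|x^0\|^2+O(r)$. For small $r$ this has two consequences. First, at centers of size $O(r)$, the objective quotient of $x^0$ in (3.1) is at most $3\Gamma/R^2<K$. Second, $q_0(y)\le-\Gamma/2$, whereas the cuts of the cycle have $q_j(y)=O(r^2)$. So the data at $x^0$ affect neither $\mu_k$ nor the later trial points, and the proof of Proposition 4.1 applies from iteration $1$ on.

Fix $r$. All these inequalities have margins uniform in $x^0$, so they survive small $C^2$ perturbations of $(f,c)$. The perturbed objective has a nondegenerate saddle $\bar x$ near $0$, its first trial point satisfies $\|y^1-\bar x-p\|<\tau r$, and all constraint quotients stay close to $K$. The same proof then gives convergence to $\bar x$. Polynomials are dense in the $C^2$ norm on $\mathcal X$, which gives the last assertion. □

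## 6 Concluding remarks

In the examples of Theorems 5.1 and 5.3 the oracle is exact, $\mu_k$ is bounded and the constraint is slack. Nevertheless $f$ drops by order $r^2$ within distance $r$ of the limit. So the error $o(r)$ in the local estimate of [9] cannot be replaced by $o(r^2)$, even for generic smooth data and random starting points. For constant $\mu_k=\mu$, every $a$-saddle has a basin of density zero if $\eta>\mu(\mu-a)/a$, and this fails if $\eta<\mu(\mu-a)/a$.

Three questions remain open.

- The threshold is exact for $C^{1,1}$ objectives. For $C^2$ objectives we have located the largest attracting curvature only to within $12\eta$, and only for $\mu\ge34\eta$.
- Theorem 4.2 gives density zero. We do not know whether the nearby part of the basin must have measure zero.
- We have not treated the variable prox-metrics that [9] also allows.

## References

1. Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
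2. Davis, D., Díaz, M., Drusvyatskiy, D.: Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. SIAM J. Optim. **32**, 1958–1983 (2022)
3. Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. **22**, 561–606 (2022)
4. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
5. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016)
6. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703–712 (1960)
7. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
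8. Li, J.: Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298 (2026)
9. Lv, J., Pang, L.-P., Meng, F.-Y.: A proximal bundle method for constrained nonsmooth nonconvex optimization with inexact information. J. Glob. Optim. **70**, 517–549 (2018)
10. Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)
11. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (version of September 2026)
12. Pyragas, K.: Continuous control of chaos by self-controlling feedback. Phys. Lett. A **170**, 421–428 (1992)
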